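\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dT}{\delta_{\mathrm{Thinn}}}
\newcommand{\dF}{\delta_{\mathrm{FI}}}

\title[Optimal constants for thinning]{Optimal Constants for the Thinning Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

ABSTRACT. We determine how far four inequalities from Kavvadias's work on thinning can be improved. For every law on $\N$ with positive mean and finite Fisher information we prove a Stam inequality for thinning. It gives the best contraction estimate in terms of the Fisher information and the variance-to-mean ratio. For every $n$ we find the best constant, uniform in the mean, in the Fisher information bound for the Law of Thin Numbers. These constants decrease from $1$ to approximately $0.58$. We then show that the two stability estimates stated there for ultra log-concave densities fail for every thinning parameter in $(0,1)$, and we prove them with the optimal mean-independent constants. The main tool is that the Poisson semigroup maps $c$-log-concave functions to $c/2$-log-concave functions, where the factor $1/2$ is sharp.

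\section{Introduction}

\subsection{Thinning}
Let $X$ take values in $\N:=\{0,1,\dots\}$. Following R\'enyi \cite{R}, one rescales $X$ by deleting each of its units at random.

\medskip
\textbf{Definition}: For $a\in[0,1]$, the $a$--\textit{thinning} $T_a(X)$ is a random variable which, given $X$, is binomial with parameters $X$ and $a$.
\medskip

Let $\pi_T$ be the Poisson measure with mean $T$, and put $Df(k):=f(k+1)-f(k)$. If $X$ has density $f$ with respect to $\pi_T$, its \textit{relative entropy} and \textit{Fisher information} are
\[
H(X|\pi_T):=\int_\N f\log f\dd\pi_T,\qquad I(X|\pi_T):=T\int_\N\frac{(Df)^2}{f}\dd\pi_T ,
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. For independent copies $X_1,X_2,\dots$ of $X$, thinned independently, set
\[
S_n:=\sum_{i=1}^nT_{1/n}(X_i).
\]
The \textit{Law of Thin Numbers} of Harremo\"es, Johnson and Kontoyiannis \cite{HJK} says that $H(S_n|\pi_T)\to0$ when $T=\E X$ and $H(X|\pi_T)<\infty$. For $n\ge2$, their Proposition 19 also gives
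\begin{equation}\label{eq:HJK}
H(S_n|\pi_T)\le\frac{\Var(X)}{nT}+\frac1{n^2}.
\end{equation}

\subsection{Modified log-Sobolev Inequalities and Stability}
The inequality $H\le I$ of Bobkov and Ledoux \cite{BL}, and its refinement by Wu \cite{W}, turn Fisher information estimates into convergence rates. Aryan, L\'opez-Rivera and Shenfeld \cite{ARS} studied Wu's inequality through the Poisson--F\"ollmer process of Klartag and Lehec \cite{KL}. Kavvadias \cite{K} applied this method to the deficits
\begin{align*}
\dT(f)&:=aH(X|\pi_T)-H(T_a(X)|\pi_{aT}),\\
\dF(f)&:=aI(X|\pi_T)-I(T_a(X)|\pi_{aT}).
\end{align*}
The first is nonnegative by Yu's Thinning Lemma \cite{Y}. Theorem 1.4 and Corollary 3.13(1) of \cite{K} state that
\begin{equation}\label{eq:Kgeneral}
\dF(f)\ge0,\qquad\text{and}\qquad H(S_n|\pi_T)\le\frac{I(X|\pi_T)}n\quad\text{if }T=\E X.
\end{equation}

A positive function $f$ is \textbf{ultra log-concave} if $k\mapsto k!f(k)$ is log-concave. Put
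\[
\phi(x):=x\log x-x+1,\quad \Theta_c(z):=z^2\phi\Big(\frac1{1+cz}\Big),\quad\Delta_c(z):=\frac{c^2z^5}{(1+cz)^2}.
\]
For ultra log-concave $f$ and $c=f(0)/f(1)$, Theorems 1.2 and 1.5 of \cite{K} assert that
\begin{align}
\dT(f)&\ge\frac{a(1-a)}2\,T^2\Theta_c\Big(\frac{\E X}T\Big),\label{eq:claim1}\\
\dF(f)&\ge a(1-a)\,T^2\Delta_c\Big(\frac{\E X}T\Big).\label{eq:claim2}
\end{align}

\subsection{Results}
We give an optimal version of each of these four statements. Both bounds in \eqref{eq:Kgeneral} can be strengthened. The bounds \eqref{eq:claim1} and \eqref{eq:claim2} are false as stated and need smaller constants.

Suppose that $T=\E X\in(0,\infty)$ and $I(X|\pi_T)<\infty$. We will see that $\Var(X)$ is then finite. Define
\[
v(X):=\frac{\Var(X)}{T},\qquad J(X):=I(X|\pi_T)+2-v(X).
\]
The Cram\'er--Rao inequality takes the form $J(X)v(X)\ge1$. Our first result is a thinning analogue of Stam's inequality \cite{S}, and it needs no convexity assumption.

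\begin{theorem}\label{thm:stam}
Let $T=\E X\in(0,\infty)$, $I(X|\pi_T)<\infty$ and $a\in(0,1)$. Then
\begin{equation}\label{eq:stam}
\frac1{J(T_a(X))}\ge\frac a{J(X)}+1-a.
\end{equation}
Equivalently, with $J=J(X)$,
\begin{equation}\label{eq:stamdeficit}
\dF(f)\ge\frac{a(1-a)(J-1)^2}{a+(1-a)J}.
\end{equation}
Equality holds if and only if $X$ is binomial, Poisson or negative binomial.

Moreover, for any $J,v>0$ with $Jv\ge1$, there is a sequence of laws along which $J(X)\to J$, $v(X)\to v$, and $\dF(f)$ tends to the right-hand side of \eqref{eq:stamdeficit}.
\end{theorem}

Hence no continuous function of $I(X|\pi_T)$ and $v(X)$ improves on \eqref{eq:stamdeficit}. For log-concave $f$, a different estimate is known: $I(T_a(X)|\pi_{aT})\le a^2I(X|\pi_T)$, see \cite{HJK}.

We turn to the Law of Thin Numbers. For $n\ge1$ and $w\ge0$, let $B$ be binomial with parameters $n$ and $p=1/(1+nw)$, and set
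\[
\Phi_n(w):=\E\phi\Big(\frac B{np}\Big),\qquad C_n:=\sup_{w>0}\frac{\Phi_n(w)}w .
\]

\begin{theorem}\label{thm:rate}
Let $T=\E X\in(0,\infty)$ and $I:=I(X|\pi_T)<\infty$. For every $n\ge1$,
\begin{equation}\label{eq:rate}
H(S_n|\pi_T)\le T\,\Phi_n\Big(\frac I{nT}\Big)\le C_n\frac In .
\end{equation}
For every $n\ge1$ and $w>0$ there is a sequence of laws, with $T\to\infty$, along which $I/(nT)\to w$ and $H(S_n|\pi_T)/T\to\Phi_n(w)$. In particular, $C_n$ is the best constant that does not depend on $T$. Furthermore, $C_1=1$, $C_2<0.73$, and
\[
C_n\downarrow C_\infty:=\sup_{\theta>0}\ \sum_{k\ge1}\pi_\theta(k)\,k\log\frac k\theta\ >\ 0.54 .
\]
\end{theorem}

Numerically, $C_\infty\approx0.58$. The two theorems combine as follows, and in particular they sharpen the leading term of \eqref{eq:HJK}.

\begin{corollary}\label{cor:rate}
Let $T=\E X>0$, $\Var(X)<\infty$ and $n\ge2$. Then
\begin{equation}\label{eq:ratevar}
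H(S_n|\pi_T)\le\frac{C_n}n\Big(\frac{\Var(X)}T+\frac1{n-1}\Big),
\end{equation}
and $C_n$ is again the best constant that does not depend on $T$. If also $I(X|\pi_T)<\infty$, then
\begin{equation}\label{eq:rateJ}
H(S_n|\pi_T)\le\frac{C_n}n\Big(I(X|\pi_T)-\frac{(n-1)(J(X)-1)^2}{1+(n-1)J(X)}\Big).
\end{equation}
\end{corollary}

For the stability estimates we use the following notion from \cite{CDP} and \cite{J}. Given $c>0$, a function $f:\N\to(0,\infty)$ is \textbf{$c$-log-concave} if, with $f(-1):=0$,
\[
\frac{f(k)}{f(k+1)}-\frac{f(k-1)}{f(k)}\ge c,\qquad\forall k\in\N .
\]
An ultra log-concave $f$ has this property with $c=f(0)/f(1)$, since $\frac{f(k)}{(k+1)f(k+1)}$ is then nondecreasing.

\begin{theorem}\label{thm:stability}
Let $T>0$ and $a\in(0,1)$, and let $X$ have a $c$-log-concave density $f$ with respect to $\pi_T$. Then
\begin{align}
\dT(f)&\ge\Big(a\log2+\log\Big(1-\frac a2\Big)\Big)T^2\Theta_c\Big(\frac{\E X}T\Big),\label{eq:true1}\\
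\dF(f)&\ge\frac{a(1-a)}{2-a}\,T^2\Delta_c\Big(\frac{\E X}T\Big).\label{eq:true2}
\end{align}
For every $T$ and $a$ both constants are optimal: the ratio of the two sides tends to $1$ along a sequence of ultra log-concave densities with $c=f(0)/f(1)$ and $\E X\to\infty$. Consequently, \eqref{eq:claim1} and \eqref{eq:claim2} fail for every $a\in(0,1)$.
\end{theorem}

The proofs of \eqref{eq:claim1} and \eqref{eq:claim2} use \cite[Proposition 2.8]{K}, which is quoted from \cite{ARS}. It amounts to saying that, for ultra log-concave $f$, the Poisson semigroup
\[
P_tf(k):=\sum_{j\in\N}f(k+j)\pi_t(j)
\]
preserves the constant $c=f(0)/f(1)$. In fact up to half of this constant can be lost, but never more.

\begin{theorem}\label{thm:semigroup}
Let $f$ be $c$-log-concave. For all $t\ge0$ and $k\in\N$,
\begin{equation}\label{eq:curvature}
\frac{P_tf(k+1)}{P_tf(k+2)}-\frac{P_tf(k)}{P_tf(k+1)}\ge\Big(\frac1c+t\,\frac{P_tf(k+2)}{P_tf(k)}\Big)^{-1}\ge\frac c2,
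\end{equation}
and $P_tf$ is $c/2$-log-concave. For every $t>0$ the factor $1/2$ is optimal, even among ultra log-concave functions with $c=f(0)/f(1)$.
\end{theorem}

\begin{remark}
The extremal sequences in Theorems \ref{thm:rate} and \ref{thm:stability} have unbounded means. We make no claim about the best constants at a fixed value of $\E X$.
\end{remark}

\subsection{Organization}
Section \ref{s:prelim} collects the identities that we need. Subsection \ref{ss:stam} proves Theorem \ref{thm:stam}, and Subsection \ref{ss:rate} proves Theorem \ref{thm:rate} and its corollary. The inequalities of Theorems \ref{thm:semigroup} and \ref{thm:stability} are proved in Subsections \ref{ss:semigroup} and \ref{ss:stability}. Subsection \ref{ss:example} shows that they are optimal and locates the error behind \eqref{eq:claim1} and \eqref{eq:claim2}.

\section{Preliminaries}\label{s:prelim}

\subsection{Score Identities}
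Let $X\sim\mu$ have finite positive mean. Call $X$ \textit{regular} if $\mu(k)=0$ implies $\mu(k+1)=0$. This holds whenever $I(X|\pi_T)<\infty$. For regular $X$, define
\[
R_X:=r(X),\qquad r(k):=\frac{(k+1)\mu(k+1)}{\mu(k)}.
\]
Among functions of $X$, the variable $R_X$ is characterized by the identity
\begin{equation}\label{eq:ibp}
\E[R_X\,g(X)]=\E[X\,g(X-1)],\qquad g\ge0,
\end{equation}
which extends to signed $g$ when the sums converge absolutely. In particular,
\begin{equation}\label{eq:IR}
\E R_X=\E X,\qquad I(X|\pi_T)=\frac1T\E(R_X-T)^2 .
\end{equation}
We use Wu's inequality \cite{W} in the form given in \cite[Theorem 4]{Y}: if $X$ is regular and $T=\E X$, then
\begin{equation}\label{eq:wu}
H(X|\pi_T)\le T\E\phi(R_X/T).
\end{equation}
The identities in the next lemma are standard; see \cite{KHJ} for the second item.

\begin{lemma}\label{lem:projection}
\leavevmode
\begin{enumerate}
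\item Let $a\in(0,1)$ and $Y=T_a(X)$. Then $Y$ is regular and
$\E[X-Y\,|\,Y]=\frac{1-a}aR_Y$. If $X$ is regular, then also $\E[R_X\,|\,Y]=R_Y/a$.
\item If $Y_1,\dots,Y_n$ are independent and regular, then their sum $S$ is regular and $R_S=\E[\sum_iR_{Y_i}\,|\,S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regularity is clear in both cases. The weights $\beta(x,k):=\binom xka^k(1-a)^{x-k}$ satisfy
\begin{align*}
(k+1)\beta(x,k+1)&=\tfrac a{1-a}(x-k)\beta(x,k),\\
(k+1)\beta(x+1,k+1)&=a(x+1)\beta(x,k).
\end{align*}
Multiply these by $\mu(x)$ and $\mu(x+1)$ respectively, sum over $x$, and divide by $\p(Y=k)$. This gives (1). For (2), condition on the other summands and use \eqref{eq:ibp} to get $\E[R_{Y_i}g(S)]=\E[Y_ig(S-1)]$. Now sum over $i$.
\end{proof}

We also record Taylor's formula for $\phi$ and a consequence of it:
\begin{equation}\label{eq:taylor}
\phi(1+x)=x^2\int_0^1\frac{1-u}{1+ux}\dd u\ge\frac{x^2}2-\frac{x^3}6,\qquad x\ge-1.
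\end{equation}

\subsection{The Poisson--F\"ollmer Process}\label{ss:follmer}
Let $X$ have a positive log-concave density $f$ with respect to $\pi_1$, and put $m:=\E X$ and $M:=f(1)/f(0)$. Each $P_tf$ is log-concave \cite[Proposition 2.2]{RS}, being the restriction to $\N$ of a convolution of two log-concave sequences on the integers. Thus
\[
G(s,k):=\frac{P_{1-s}f(k+1)}{P_{1-s}f(k)}\in(0,M]
\]
is nonincreasing in $k$. The Poisson--F\"ollmer process $(X_s)_{0\le s\le1}$ is the counting process with intensity $G(s,X_s)$. We need only its marginals, which by \cite[Lemmas 2.6 and 3.1]{K} are
\[
X_s\overset d=T_s(X)\sim\mu_s:=(P_{1-s}f)\,\pi_s .
\]
Put $\lambda_s:=G(s,X_s)$ and $\lambda_s^+:=G(s,X_s+1)$. Then $\lambda_0=m$, and $\lambda_1$ has the law of $R_X$. By the semigroup property,
\begin{equation}\label{eq:conserved}
\E\lambda_s=P_1f(1)=m,\qquad\E[\lambda_s\lambda_s^+]=P_1f(2)=\E[X(X-1)].
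\end{equation}
The following formulas come from \cite{ARS} and \cite{K}. We include the computation, which does not use \cite[Proposition 2.8]{K}.

\begin{lemma}\label{lem:derivatives}
Let $h(s):=H(T_s(X)|\pi_s)$ and $V(s):=\Var(\lambda_s)$. On $[0,1]$,
\[
h'(s)=\E\phi(\lambda_s),\quad h''(s)=\E\Big[\lambda_s^2\phi\Big(\frac{\lambda_s^+}{\lambda_s}\Big)\Big],\quad V'(s)=\E\big[\lambda_s(\lambda_s-\lambda_s^+)^2\big].
\]
Moreover,
\begin{equation}\label{eq:deficits}
\begin{aligned}
\dT(f)&=\int_0^1\min\{s(1-a),a(1-s)\}\,h''(s)\dd s,\\
\dF(f)&=a\int_a^1V'(s)\dd s .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
From $\partial_tP_tf=DP_tf$ we obtain $\partial_s\log P_{1-s}f=1-G$, $\partial_sG=-G\,DG$, and
\[
\partial_s\mu_s(k)=G(s,k-1)\mu_s(k-1)-G(s,k)\mu_s(k),
\]
where the first term is absent for $k=0$. Summation by parts gives
\[
\frac{d}{ds}\E g(s,X_s)=\E\big[(\partial_sg+G\,Dg)(s,X_s)\big]
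\]
for $g=\log P_{1-s}f$, $g=\phi(G)$ and $g=G^2$. Termwise differentiation is legitimate because $G\le M$ and $P_{1-s}f(k)\le f(0)e^MM^k$, so all the terms involved are $O((1+k)(1+M)^k/k!)$ uniformly in $s$. For these three choices, $\partial_sg+G\,Dg$ equals $\phi(G)$, $G^2\phi(1+DG/G)$ and $G(DG)^2$, respectively. Finally, \eqref{eq:deficits} follows from $h(0)=0$ and $I(T_s(X)|\pi_s)=s(V(s)+(m-1)^2)$.
\end{proof}

\section{Results}

\subsection{Fisher Information of $a$--thinning}\label{ss:stam}
We follow the projection argument of Stam and Blachman \cite{S,B}. The appropriate score here is $X-R_X$, which is the score for the logarithm of the thinning parameter.

\begin{proof}[Proof of Theorem \ref{thm:stam}]
Apply \eqref{eq:ibp} with $g(k)=\min(k,L)$, where $L\in\N$. By the Cauchy--Schwarz inequality,
\[
\E\min(X,L)^2-T\le(\E R_X^2)^{1/2}\big(\E\min(X,L)^2\big)^{1/2}.
\]
Letting $L\to\infty$ shows that $\E X^2<\infty$. Put $W_X:=X-R_X$. From \eqref{eq:IR} and $\E[XR_X]=\E[X(X-1)]$ we get
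\begin{equation}\label{eq:W}
\E W_X=0,\qquad\E[XW_X]=T,\qquad\E W_X^2=TJ(X).
\end{equation}
Hence $J(X)v(X)\ge1$, with equality exactly when $R_X$ is an affine function of $X$.

Let $Y=T_a(X)$ and $U:=(Y-aX)/(1-a)$. Then $\E[U|X]=0$ and $\E U^2=aT/(1-a)$. Lemma \ref{lem:projection} gives two representations of the score of $Y$:
\begin{equation}\label{eq:two}
W_Y=\E[U\,|\,Y]=\E[W_X\,|\,Y].
\end{equation}
Since $U$ and $W_X$ are orthogonal, every $\theta\in[0,1]$ satisfies
\begin{equation}\label{eq:theta}
\E W_Y^2\le\E\big(\theta W_X+(1-\theta)U\big)^2=\theta^2\,TJ(X)+(1-\theta)^2\frac{aT}{1-a}.
\end{equation}
The minimizing $\theta$ lies in $(0,1)$, and it gives
\[
\frac1{aTJ(Y)}\ge\frac1{TJ(X)}+\frac{1-a}{aT}.
\]
This is \eqref{eq:stam}. Since $v(Y)=1-a+av(X)$, we have
\begin{equation}\label{eq:dFJ}
\dF(f)=a(J(X)-1)-(J(Y)-1),
\end{equation}
so \eqref{eq:stam} and \eqref{eq:stamdeficit} are equivalent.

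Suppose that equality holds. Then $\theta W_X+(1-\theta)U$ is a function of $Y$. Every point in the support of $X$ remains possible on the event $\{Y=0\}$, so $r$ is affine on this support. If the support is $\{0,\dots,N\}$, then $r(N)=0$ and $X$ is binomial. If it is $\N$, then $r(k)=\alpha+\beta k$ with $\alpha>0$ and, by positivity and summability, $0\le\beta<1$. In this case $X$ is Poisson or negative binomial. Conversely, these three families are stable under thinning and satisfy $J=1/v$, so they give equality in \eqref{eq:stam}.

For the last assertion we add a small distant component, as in the Gaussian examples of \cite{ELS}. Given $J$ and $v$ with $Jv\ge1$, choose a Bernoulli, Poisson or geometric law $\nu$ whose variance-to-mean ratio is $1/J$. Let $m$ be its mean, and for large $L$ put
\[
\nu_L:=(1-\varepsilon)\nu+\varepsilon\pi_L,\qquad\varepsilon:=\frac{m(v-1/J)}{L^2}.
\]
The mean of $\nu_L$ tends to $m$ and its variance tends to $mv$. The functional
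\[
F(\mu):=\sum_{k\in\N}\frac{\big(k\mu(k)-(k+1)\mu(k+1)\big)^2}{\mu(k)}
\]
equals $\E W_X^2$ when $X\sim\mu$. It is convex and $F(\pi_L)=L$, so
\[
F(\nu_L)\le(1-\varepsilon)F(\nu)+\varepsilon L\longrightarrow F(\nu).
\]
Together with Fatou's lemma, this shows that $F(\nu_L)\to F(\nu)$. The same argument applies to $T_a(\nu_L)=(1-\varepsilon)T_a(\nu)+\varepsilon\pi_{aL}$. Thus $J(\nu_L)\to J(\nu)=J$ and $J(T_a(\nu_L))\to J(T_a(\nu))$. We conclude by \eqref{eq:dFJ}, since $\nu$ is an equality case.
\end{proof}

\subsection{Law of Thin Numbers and Convergence Rates}\label{ss:rate}
The next lemma uses the classical two-point comparison behind the inequalities of Bennett and Hoeffding; see \cite{H}.

\begin{lemma}\label{lem:twopoint}
Let $\Lambda_1,\dots,\Lambda_n$ be independent nonnegative random variables, each with mean $1$ and variance $nw$. Then
\[
\E\phi\Big(\frac1n\sum_{i=1}^n\Lambda_i\Big)\le\Phi_n(w).
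\]
\end{lemma}

\begin{proof}
Let $p=1/(1+nw)$, and let $\Lambda^*$ equal $1/p$ with probability $p$ and $0$ otherwise. It has the same first two moments as $\Lambda_i$. Fix $y\ge0$ and put $g(x):=\phi((x+y)/n)$. Let $Q$ be the quadratic polynomial which agrees with $g$ at $0$ and is tangent to it at $1/p$. Since $g'''<0$ on $(0,\infty)$, Rolle's theorem gives, for each $x\ge0$, some $\xi>0$ with
\[
g(x)-Q(x)=\tfrac16g'''(\xi)\,x\,(x-1/p)^2\le0 .
\]
Hence $\E g(\Lambda_i)\le\E Q(\Lambda_i)=\E Q(\Lambda^*)=\E g(\Lambda^*)$. Now replace the variables $\Lambda_i$, one at a time, by independent copies of $\Lambda^*$.
\end{proof}

\begin{lemma}\label{lem:constants}
We have $C_1=1$, $C_2<0.73$ and $C_n\downarrow C_\infty>0.54$.
\end{lemma}

\begin{proof}
Since $\Phi_1(w)=\log(1+w)$, we have $C_1=1$. For $n=2$, the inequality $-\log p\le(1-p)/\sqrt p$ yields
\[
\frac{\Phi_2(w)}w=\frac{-2p\log p}{1-p}-2p\log2\le2\sqrt p-2p\log2\le\frac1{2\log2}<0.73 .
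\]

Next, $\phi''(x)=\int_0^\infty e^{-ux}\dd u$. By Taylor's formula at $1$ and Tonelli's theorem, every nonnegative $Z$ with mean $1$ satisfies
\begin{equation}\label{eq:laplace}
\E\phi(Z)=\int_0^\infty\frac{\E e^{-uZ}-e^{-u}}{u^2}\dd u.
\end{equation}
Fix $w>0$, and let $Z=B/(np)$ and $q:=1-p$. Then $np=q/w$, and
\[
\frac d{du}\log\E e^{-uZ}=-\frac1{1+q(e^{uw/q}-1)}.
\]
As $n$ increases, $q=nw/(1+nw)$ increases to $1$, so $q(e^{uw/q}-1)$ decreases to $e^{uw}-1$. Hence $\E e^{-uZ}$ decreases to the Laplace transform of $N/\theta$, where $N\sim\pi_\theta$ and $\theta=1/w$. By \eqref{eq:laplace},
\[
\frac{\Phi_n(w)}w\ \downarrow\ \theta\E\phi(N/\theta)=\E\Big[N\log\frac N\theta\Big].
\]

The function $\Phi_n(w)/w$ extends continuously to $[0,\infty]$. Its value at $\infty$ is $0$, because $\Phi_n\le\Phi_1$. Its value at $0$ is $n^2\phi(1-1/n)$, because $\Phi_n(w)=nq\,\phi(1-1/n)+O(q^2)$ as $q\to0$. These values at $0$ tend to $1/2$ as $n\to\infty$. For a decreasing sequence of continuous functions on a compact space, the maxima converge to the supremum of the pointwise limit. Therefore $C_n\downarrow\max\{1/2,C_\infty\}$. Finally, the choice $\theta=1$ gives
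\[
C_\infty\ge e^{-1}\big(\log2+\tfrac12\log3+\tfrac16\log4\big)>0.54 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $Y_i:=T_{1/n}(X_i)$. By Lemma \ref{lem:projection},
\begin{equation}\label{eq:RS}
R_{S_n}=\E\Big[\sum_{i=1}^nR_{Y_i}\,\Big|\,S_n\Big]=\E\Big[\frac1n\sum_{i=1}^nR_{X_i}\,\Big|\,S_n\Big].
\end{equation}
By \eqref{eq:IR}, the variables $\Lambda_i:=R_{X_i}/T$ have mean $1$ and variance $I/T$. Wu's inequality \eqref{eq:wu}, Jensen's inequality and Lemma \ref{lem:twopoint} give
\[
H(S_n|\pi_T)\le T\E\phi\Big(\frac{R_{S_n}}T\Big)\le T\E\phi\Big(\frac1n\sum_{i=1}^n\Lambda_i\Big)\le T\,\Phi_n\Big(\frac I{nT}\Big).
\]

For the lower bound, fix $n$ and $w>0$, put $p=1/(1+nw)$, and take
\begin{equation}\label{eq:mixture}
X\sim(1-p)\delta_0+p\,\pi_L,\qquad T=pL,\qquad L\to\infty.
\end{equation}
Here $r(k)=L$ for $k\ge1$, while $r(0)\to0$. Thus $\E R_X^2/T^2\to1/p$, which means that $I/(nT)\to w$.

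The number $B$ of summands drawn from the component $\pi_L$ is binomial with parameters $n$ and $p$. Given $B$, the sum $S_n$ has law $\pi_{LB/n}$. Put $\alpha_j:=\p(B=j)$. The law of $S_n$ dominates each measure $\alpha_j\pi_{Lj/n}$, and $H(\pi_x|\pi_T)=T\phi(x/T)$. Therefore
\[
H(S_n|\pi_T)\ge\sum_{j=0}^n\alpha_j\big(H(\pi_{Lj/n}|\pi_T)+\log\alpha_j\big)\ge T\Phi_n(w)-\log(n+1).
\]
Together with \eqref{eq:rate}, this shows that $H(S_n|\pi_T)/T\to\Phi_n(w)$. Lemma \ref{lem:constants} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $a=1/n$ and $Y=T_a(X)$. The first equality in \eqref{eq:two} does not require $X$ to be regular, and it gives $\E W_Y^2\le aT/(1-a)$. Since $Y$ has finite variance, $I(Y|\pi_{aT})$ is finite and $J(Y)\le1/(1-a)$. In other words,
\begin{equation}\label{eq:smoothing}
I(Y|\pi_{aT})\le av(X)+\frac{a^2}{1-a}.
\end{equation}
Now repeat the proof of \eqref{eq:rate}, using only the first equality in \eqref{eq:RS} and $\Lambda_i:=nR_{Y_i}/T$. This gives
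\[
H(S_n|\pi_T)\le C_n\,I(Y|\pi_{T/n}).
\]
Then \eqref{eq:ratevar} follows from \eqref{eq:smoothing}, and \eqref{eq:rateJ} follows from \eqref{eq:stamdeficit}. The laws \eqref{eq:mixture} satisfy $v(X)/(nT)\to w$, so $C_n$ is optimal in \eqref{eq:ratevar}.
\end{proof}

\subsection{Convexity along the Poisson Semigroup}\label{ss:semigroup}
We prove the inequalities of Theorem \ref{thm:semigroup} by a maximum principle.

\begin{proof}
The assumption implies that $f$ is log-concave and that $c(k+1)f(k+1)\le f(k)$. Consequently, the ratios
\[
g_k=g_k(t):=\frac{P_tf(k+1)}{P_tf(k)}
\]
are nonincreasing in $k$ and satisfy $cg_k\le1$. Moreover,
\begin{equation}\label{eq:apriori}
ct\,P_tf(k+2)=\sum_{j\in\N}cj\,f(k+j+1)\pi_t(j)\le P_tf(k).
\end{equation}
This is the second inequality in \eqref{eq:curvature}. For the first one, define
\[
d_k:=g_k-g_{k+1},\qquad e_k:=\frac1{g_{k+1}}-\frac1{g_k},\qquad\gamma_k:=\frac{g_kg_{k+1}}{1+ct\,g_kg_{k+1}},
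\]
and $z_k:=e_k+ct\,d_k-c$. Then $d_k=\gamma_k(c+z_k)$, and the inequality to be proved is $z_k\ge0$. We know that $z_k(0)\ge0$ and $z_k\ge-c$. By \eqref{eq:apriori} and $cg_k\le1$, we also have, for $t>0$,
\begin{equation}\label{eq:gamma}
c\gamma_{k+1}\le c\gamma_k\le\frac1{2t},\qquad c\gamma_k\le g_{k+1}.
\end{equation}

The equation $g_k'=-g_kd_k$ gives
\begin{align*}
e_k'&=g_{k+2}e_{k+1}-g_{k+1}e_k,\\
d_k'&=g_{k+2}d_{k+1}-g_{k+1}d_k+d_{k+1}^2-d_k^2 .
\end{align*}
With $\chi(x):=x-tx^2$, it follows that
\begin{equation}\label{eq:z}
z_k'=g_{k+2}z_{k+1}-g_{k+1}z_k+c\big(\chi(d_k)-\chi(d_{k+1})\big).
\end{equation}
The function $\chi$ increases on $[0,1/(2t)]$, and $\chi'\le1$ on $[0,\infty)$. Write $z^\pm:=\max(\pm z,0)$. At any time $t>0$ with $z_k\le0$, the first part of \eqref{eq:gamma} gives
\[
\chi(d_k)\ge\chi(c\gamma_k)+\gamma_kz_k,\qquad
\chi(d_{k+1})\le\chi(c\gamma_{k+1})+\gamma_{k+1}z_{k+1}^+,
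\]
and $\chi(c\gamma_k)\ge\chi(c\gamma_{k+1})$. Inserting these bounds into \eqref{eq:z} and using the second part of \eqref{eq:gamma}, we obtain
\[
z_k'\ge(g_{k+2}-c\gamma_{k+1})z_{k+1}^++(g_{k+1}-c\gamma_k)z_k^--g_{k+2}z_{k+1}^-\ge-\frac1cz_{k+1}^- .
\]
If $z_k(t)<0$, we integrate this from the last zero of $z_k$ before $t$. Thus, in all cases,
\[
z_k^-(t)\le\frac1c\int_0^tz_{k+1}^-(s)\dd s .
\]
Since $z_j^-\le c$ for every $j$, iterating $N$ times gives $z_k^-(t)\le c(t/c)^N/N!$, which tends to $0$. This proves \eqref{eq:curvature}. The remaining condition for $c/2$-log-concavity is $1/g_0\ge c/2$, and it follows from $cg_0\le1$.
\end{proof}

\subsection{Stability Estimates}\label{ss:stability}
It suffices to prove Theorem \ref{thm:stability} for $T=1$. To see this, fix the law of $X$ and put $m=\E X$. The identity
\[
H(T_a(X)|\pi_{aT})=H(T_a(X)|\pi_a)+a(T-1-m\log T)
\]
shows that $\dT$ does not depend on $T$. By \eqref{eq:IR}, neither does $T\dF$. The density of $X$ with respect to $\pi_1$ is proportional to $T^kf(k)$, so $c$ becomes $c/T$. Finally,
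\[
T^2\Theta_c(m/T)=\Theta_{c/T}(m),\qquad T^3\Delta_c(m/T)=\Delta_{c/T}(m).
\]
We may therefore use the notation of Subsection \ref{ss:follmer}.

\begin{lemma}\label{lem:pointwise}
Let $f$ be a $c$-log-concave density with respect to $\pi_1$. For all $s\in[0,1]$,
\[
h''(s)\ge\frac{\Theta_c(m)}{(2-s)^2},\qquad V'(s)\ge\frac{\Delta_c(m)}{(2-s)^2}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_s$, $\lambda^+=\lambda_s^+$ and $A:=1/c+(1-s)\lambda\lambda^+$. By \eqref{eq:curvature},
\begin{equation}\label{eq:ratio}
\frac{\lambda^+}\lambda\le\frac A{A+\lambda}<1.
\end{equation}
By \eqref{eq:conserved} and \eqref{eq:apriori}, $\E[\lambda\lambda^+]=P_1f(2)\le1/c$. Hence, for $u\in[0,1]$,
\[
\E(A+u\lambda)\le(2-s)(1/c+um).
\]
H\"older's inequality with three equal exponents, followed by Jensen's inequality, now gives
\begin{equation}\label{eq:holder}
\begin{aligned}
\E\frac{\lambda^j}{(A+\lambda)(A+u\lambda)}&\ge\frac{(\E\lambda^{j/3})^3}{\E(A+\lambda)\,\E(A+u\lambda)}\\
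&\ge\frac1{(2-s)^2}\,\frac{m^j}{(1/c+m)(1/c+um)}
\end{aligned}
\end{equation}
for $j=4$ and $j=5$.

By \eqref{eq:ratio}, we have $\lambda(\lambda-\lambda^+)^2\ge\lambda^5/(A+\lambda)^2$. So the bound on $V'$ follows from \eqref{eq:holder} with $j=5$ and $u=1$. Since $\phi$ decreases on $[0,1]$, \eqref{eq:ratio} and \eqref{eq:taylor} give
\[
\lambda^2\phi\Big(\frac{\lambda^+}\lambda\Big)\ge\lambda^2\phi\Big(\frac A{A+\lambda}\Big)=\int_0^1\frac{\lambda^4\,u}{(A+\lambda)(A+u\lambda)}\dd u .
\]
The same integral, with $(1/c,m)$ in place of $(A,\lambda)$, equals $\Theta_c(m)$. So the bound on $h''$ follows from \eqref{eq:holder} with $j=4$.
\end{proof}

Inequalities \eqref{eq:true1} and \eqref{eq:true2} follow from Lemma \ref{lem:pointwise} and \eqref{eq:deficits}, because
\begin{align*}
\int_0^1\frac{\min\{s(1-a),a(1-s)\}}{(2-s)^2}\dd s&=a\log2+\log\Big(1-\frac a2\Big),\\
a\int_a^1\frac{\mathrm ds}{(2-s)^2}&=\frac{a(1-a)}{2-a}.
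\end{align*}
Without the factor $(2-s)^{-2}$, these two expressions would equal $a(1-a)/2$ and $a(1-a)$. Our constants are therefore strictly smaller than those in \eqref{eq:claim1} and \eqref{eq:claim2}, for every $a\in(0,1)$.

\subsection{Optimality and Counterexamples}\label{ss:example}
We use the family of laws considered in \cite[Remark 3.11]{K}. For $b\ge1$, let
\begin{equation}\label{eq:bessel}
\p(X=k)\ \propto\ \frac{b^{2k}}{(k!)^2},\qquad k\in\N.
\end{equation}
The density $f$ of $X$ with respect to $\pi_1$ is proportional to $b^{2k}/k!$. It is ultra log-concave, with $c=f(0)/f(1)=b^{-2}$, and $R_X=b^2/(X+1)$. Write $m=\E X$ and $v=v(X)$.

\begin{lemma}\label{lem:bessel}
For the law \eqref{eq:bessel}, we have $b^2=m^2+mv$ and $v\le b/(2b-1)$. Moreover,
\[
\int_0^1V'(s)\dd s\le mv,\qquad\int_0^1h''(s)\dd s\le\frac v6+\frac{b^2}{6m^2}.
\]
\end{lemma}

\begin{proof}
The identity $\E[X^2g(X)]=b^2\E g(X+1)$ gives $\E X^2=b^2$ and $\E X^3=b^2(m+1)$. Hence
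\[
b^2=m^2+mv,\qquad\E(X-m)^3=b^2-2m^2v.
\]
We have $P_1f(0)=1$, $P_1f(1)=m$ and $P_1f(2)=b^2-m$. So \eqref{eq:curvature}, with $t=1$ and $k=0$, reads
\begin{equation}\label{eq:atzero}
\frac{P_1f(1)}{P_1f(2)}-\frac{P_1f(0)}{P_1f(1)}=\frac{1-v}{b^2-m}\ge\frac1{2b^2-m}.
\end{equation}
Since $m\le b$, this gives $v\le b^2/(2b^2-m)\le b/(2b-1)$.

By \eqref{eq:ibp}, $\E R_X^2=b^2\p(X\ge1)\le b^2$. Thus $V(1)-V(0)=\Var(R_X)\le mv$. Finally, \eqref{eq:ibp} and \eqref{eq:taylor} give
\begin{align*}
h'(1)-h'(0)&=\E\Big[R_X\log\frac{R_X}m\Big]=\E\Big[X\log\frac{b^2}{mX}\Big]\\
&=m\log\Big(1+\frac vm\Big)-m\E\phi\Big(\frac Xm\Big)\\
&\le v-\frac v2+\frac{b^2-2m^2v}{6m^2}=\frac v6+\frac{b^2}{6m^2}.\qedhere
\end{align*}
\end{proof}

We can now finish the proofs of Theorems \ref{thm:stability} and \ref{thm:semigroup}.

\begin{proof}
Let $b\to\infty$. By Lemma \ref{lem:bessel}, $m/b\to1$ and $\limsup v\le1/2$. Therefore
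\[
\Theta_c(m)=m^2\phi\Big(\frac{b^2}{b^2+m}\Big)\longrightarrow\frac12,\qquad\frac{\Delta_c(m)}m=\frac{m^4}{(b^2+m)^2}\longrightarrow1 .
\]
Consider the functions $h''/\Theta_c(m)$ and $V'/\Delta_c(m)$ on $[0,1]$. By Lemma \ref{lem:bessel}, each has integral at most $1/2+o(1)$. By Lemma \ref{lem:pointwise}, each is at least $(2-s)^{-2}$, whose integral is exactly $1/2$. Hence both converge to $(2-s)^{-2}$ in $L^1[0,1]$. By \eqref{eq:deficits},
\[
\frac{\dT(f)}{\Theta_c(m)}\longrightarrow a\log2+\log\Big(1-\frac a2\Big),\qquad\frac{\dF(f)}{\Delta_c(m)}\longrightarrow\frac{a(1-a)}{2-a}.
\]
This completes the proof of Theorem \ref{thm:stability}.

The same two lemmas give $mv\ge\Delta_c(m)/2$, so $v\to1/2$. The left-hand side of \eqref{eq:atzero}, divided by $c=b^{-2}$, therefore tends to $1/2$. This proves the optimality in Theorem \ref{thm:semigroup} for $t=1$. For general $t>0$, take $\tilde f(k):=t^{-k}f(k)$. Then $P_t\tilde f(k)=e^{1-t}t^{-k}P_1f(k)$, so both $c$ and the left-hand side of \eqref{eq:atzero} are multiplied by $t$.
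\end{proof}

\begin{remark}
No limit is needed to refute \eqref{eq:claim2}. Take $b=10$ and the reference measure $\pi_T$ with $T=m$, so that now $c=m/100$. Lemma \ref{lem:bessel} gives $I(X|\pi_T)\le v\le10/19<0.53$ and $m^2\ge100-100/19$. Hence
\[
T^2\Delta_c(1)=\Big(\frac{m^2}{100+m}\Big)^2>0.74 .
\]
For $0<a\le1/4$, inequality \eqref{eq:claim2} would then force $I(T_a(X)|\pi_{aT})<0$. For the same reason, the upper bound on $H(S_n|\pi_T)$ in \cite[Corollary 3.13(2)]{K} is negative for this law when $n\ge4$. Inequality \eqref{eq:rateJ} can be used in its place.
\end{remark}

\begin{remark}
The error comes from \cite[Lemma 3.6]{ARS}, which states that $P_t$ preserves ultra log-concavity. Its proof applies the convolution theorem for ultra log-concave sequences to the reflected sequence $k\mapsto\pi_t(-k)$, which that theorem does not cover. For $f(k)=1/k!$ and $t>0$, the function
\[
k!\,P_tf(k)=\sum_{j\in\N}\frac{\pi_t(j)}{(k+1)\cdots(k+j)}
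\]
is in fact strictly log-convex. The same lemma is used in \cite[Theorem 1.2]{ARS} to bound the deficit in Wu's inequality, which equals $\int_0^1sh''(s)\dd s$. Lemma \ref{lem:pointwise} gives that bound with $1-\log2$ in place of the constant $1/2$.
\end{remark}

\end{document}
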